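\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dataset}[1]{\textsf{\textit{#1}}}
\newcommand{\cube}{\dataset{CUBE-NM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmi}{\pi_{\mathrm{CMI}}}

\begin{document}

\title{The Cost of Myopia on CUBE-NM: An Exact Solution, the Effect of Noise, and a Sharp Lookahead Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \emph{Active Feature Acquisition} (AFA), a policy pays for each feature it observes before predicting a label. The \cube{} dataset of AFABench tests whether planning ahead lowers this cost: a context feature indicates which of $n$ blocks is informative. The accompanying theorem states that, without noise, the myopic information-gain policy needs $13(2n+1)/16$ acquisitions on average, against an optimum of $13/4$. We show that this formula holds only for $n\le4$, and we determine the true cost for every $n$. It peaks at $n=7$ and equals $103/16-21/(4n)$ for $n\ge9$. We then prove that the cost is bounded uniformly over $n$ and all Gaussian noise levels, find its limiting values, and extend the phenomenon to general block distributions. Finally, we obtain a stronger separation than the one originally claimed. When the context is split into $r$ shares and the blocks are noisy, lookahead of depth $h<r$ acquires every feature in the dataset. For large $n$, depth $r$ wastes a single acquisition and any greater depth is optimal.
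\end{abstract}

\maketitle

\section{Introduction}

A clinician who orders tests one at a time can let each result guide the next request. \emph{Active Feature Acquisition} (AFA) models this kind of decision: features are bought sequentially, for each instance separately, with the aim of predicting well at low cost \cite{survey}.

AFA methods fall into two broad groups: (i) \emph{myopic} methods, which typically take the feature with the largest conditional mutual information (CMI) with the label \cite{covert,gadgil}, and (ii) \emph{non-myopic} methods, which plan several steps ahead \cite{pathwise}. To tell them apart, Sch\"utz et al.~\cite{afabench} introduced \cube{}, in which a context feature points to the informative one among $n$ blocks. Their theorem gives the noiseless myopic cost as $13(2n+1)/16$, and they expect the principle to survive noise. The dataset has since been used in several studies of planning \cite{brig,kriz,sengupta}.

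The argument for a linear cost is that the context is independent of the label, so a myopic policy ignores it. However, \textbf{this independence is lost after the first observation}. Norcliffe et al.~\cite{sefa} noticed the same effect in the closest earlier result. For their indicator problem, where the label is one of $n$ random bits, they computed a myopic cost of $3-1/n$. We show that the effect governs \cube{} as well, together with a general class of noisy datasets that contains their example.

Large gaps between myopic and optimal policies are known for other constructions \cite{kearns,golovin}. In particular, Blanc et al.~\cite{blanc} hide an address behind parities, so that greedy decision trees read all memory bits first. Sengupta~\cite{sengupta} shows that bounded lookahead is blind when every short history is independent of the label, and evaluates exact planners numerically on noiseless \cube{}. Our modified dataset borrows the parity device of Blanc et al. What we add is the exact planning depth at which it stops working, and the cost on both sides of that depth.

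Our main contributions are:
\begin{itemize}[leftmargin=1.2em]
\item We compute the myopic cost on noiseless \cube{} \textbf{exactly for every $n$}. This refutes the formula of \cite{afabench} for all $n\ge5$ (Theorem~\ref{thm:exact}).
\item We bound the cost \textbf{uniformly over $n$ and the noise level}, and locate the transitions between one, two and three wasted acquisitions (Theorem~\ref{thm:noise}).
\item We show that the cost stays bounded in probability for any fixed, absolutely continuous feature distributions (Theorem~\ref{thm:general}).
\item We give a variant of \cube{} with a \textbf{sharp lookahead threshold}, below which every feature is acquired (Theorem~\ref{thm:shares}).
\end{itemize}

\section{Problem Formulation}

This section defines the datasets, the policies and the cost.

\subsection{Notation}

We write $\by$ for the label, $\bx$ for the $d$ features, $S$ for the observed indices and $U$ for the rest. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

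A \emph{context dataset} has a label with a positive prior $p_0$ on a finite set, and an independent context $J$ that is uniform on $[n]$. Its features are $J$ and $n$ blocks $(\bx_{b,i})_{i\in[m]}$, $b\in[n]$. Given $\by=y$ and $J$, the block features are independent. The law of $\bx_{b,i}$ is $P_{y,i}$ in the \emph{active} block $b=J$, and $Q_i$ elsewhere. Acquiring a block feature is called a \emph{probe}.

\cube{} \cite{afabench}, built on \dataset{CUBE} \cite{cube}, has eight equally likely labels and $m=10$. Our $n$ is called $n_c$ in \cite{afabench}. The prototype $x^{(y)}$ carries the binary digits of $y-1$, least significant first, at coordinates $y,y+1,y+2$, and equals $1/2$ elsewhere. The laws are $P_{y,i}=\mathcal N(x^{(y)}_i,\sigma^2)$ and $Q_i=\mathcal N(1/2,\sigma^2)$. Table~\ref{tab:proto} lists the sets $A_i^-$ and $A_i^+$ of labels with value $0$ and $1$ at coordinate $i$. We put $A_i=A_i^-\cup A_i^+$.

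\begin{table}[h]
\caption{The prototypes of \cube{}.}\label{tab:proto}
\begin{tabular}{ccc@{\qquad}ccc}
\toprule
$i$&$A_i^-$&$A_i^+$&$i$&$A_i^-$&$A_i^+$\\
\midrule
1&1&--&6&4,5&6\\
2&1&2&7&6,7&5\\
3&1,2,3&--&8&--&6,7,8\\
4&2&3,4&9&--&7,8\\
5&3,5&4&10&--&8\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Active Feature Acquisition}\label{sec:afa}

Every feature costs one unit. The cost $T(\pi)$ of a policy is the number of acquisitions it makes until $I(\by;\bx_U\mid x_S)=0$, that is, until nothing more can be learned about the label. For $\sigma=0$ this is the criterion of $100\%$ accuracy used in \cite{afabench}.

The myopic policy $\cmi$ maximizes $I(\by;\bx_a\mid x_S)$ over $a\in U$, with uniform tie-breaking as in \cite{afabench}. Let $\tau$ be the number of probes it makes before it acquires the context or stops. Once $J$ is known, inactive features have zero CMI. By conditional independence, some active feature has positive CMI until the run stops. Hence
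\begin{equation}\label{eq:Ttau}
T(\cmi)\le\tau+m+1.
\end{equation}

\textbf{Lookahead}. At a given state, let $V_l$ be the largest information about $\by$ obtainable from at most $l$ further adaptive acquisitions. Let $V_l(a)$ be the same quantity when the first acquisition must be $a$. The depth-$h$ policy $\pi_h$ finds the least $l\in[h]$ with $V_l=V_h$, acquires a uniformly random maximizer of $V_l(a)$, and replans. Thus it follows a shortest best plan, and $\pi_1=\cmi$.

\subsection{Scope of the Analysis}

Like the theorem in \cite{afabench}, our results concern policies that know the distribution and compute information exactly. We make no claims about learned CMI estimators, or about rules that stop once the gain falls below a positive threshold.

\section{A General Framework for Scoring Acquisitions}

Our results with noise rest on two lemmas, proved in Appendix~\ref{app:lemmas}. Assume $P_{y,i}\ll Q_i$, and let $\lambda_{y,i}=dP_{y,i}/dQ_i$. Fix a positive vector $w$ proportional to $p_0$, with $w=\one$ for \cube{}. While the context is unknown, define
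\[
L_b(y)=w_y\prod_{i\text{ probed in }b}\lambda_{y,i}(x_{b,i}),\qquad R=\sum_bL_b .
\]
Write $|L|=\sum_yL(y)$ and $N=|R|$. The posterior of $(\by,J)$ is $L_b(y)/N$, and that of $\by$ is $p=R/N$. The \emph{score} of a feature is $N$ times its CMI. Finally, let
\[
D(L\|p)=\sum_yL(y)\ln\frac{L(y)}{|L|\,p_y}\ \ge0 .
\]

\begin{lemma}[Scores]\label{lem:scores}
The context has score $\Gamma=\sum_bD(L_b\|p)$. The probe $(b,i)$ has score $G_{b,i}=\E_{z\sim Q_i}D(R+\Delta\|p)$, where $\Delta_y=L_b(y)(\lambda_{y,i}(z)-1)$. Moreover,
\begin{equation}\label{eq:two}
D(R+\Delta\|p)\le\min\Big\{\sum_y\frac{\Delta_y^2}{R_y},\ \frac{2\|\Delta\|_1}{\min_yp_y}\Big\}.
\end{equation}
\end{lemma}

The context thus collects a contribution from every probed block, whereas a probe draws on one block only. This is why the context overtakes the probes.

In the \emph{null run}, the policy uses the same formulas, but each probe at coordinate $i$ returns an independent draw from $Q_i$. We denote its law, up to time $\tau$, by $\Prob_0$.

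\begin{lemma}[Null run]\label{lem:null}
For $k<n$, the real and null runs can be coupled so that, with probability at least $1-k/n$, they have the same value of $\min\{\tau,k+1\}$ and their first $\min\{\tau,k\}$ probes avoid the active block.
\end{lemma}

\section{The Cost of Myopia on CUBE-NM}

We state the results informally here. The appendices contain the formal statements and the proofs.

\subsection{The Noiseless Dataset}

\begin{theorem}[Informal]\label{thm:exact}
On noiseless \cube{}, the expected myopic cost is $13(2n+1)/16$ if and only if $n\le4$. It is largest at $n=7$, and it equals $103/16-21/(4n)$ for all $n\ge9$. It is always less than $3.2$ times the optimal cost.
\end{theorem}

Table~\ref{tab:cost} shows the values, which are derived in Appendix~\ref{app:exact}. To see the mechanism, let $n$ be large. The best probe has CMI about $7\ln2/(8n)$. After $k$ such probes in different blocks have returned $1/2$, the context has CMI about $5k\ln(8/5)/(8n)$. The second quantity is larger once $k=3$. The proof in \cite{afabench} compares the probes with each other, but does not re-evaluate the context at these states. Its value for the optimal policy is correct.

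\begin{table}[h]
\caption{Expected myopic cost for $\sigma=0$. The optimum is $3.25$.}\label{tab:cost}
\small
\begin{tabular}{lccccccc}
\toprule
$n$&4&5&6&7&8&9&$\to\infty$\\
\midrule
Stated in \cite{afabench}&7.31&8.94&10.56&12.19&13.81&15.44&$\infty$\\
True value&7.31&8.76&9.74&10.38&6.47&5.85&6.44\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gaussian Noise}

For $\sigma>0$ and $n\ge2$, the optimal cost is $11$: the context and the whole active block (Appendix~\ref{app:shares}, Step~1).

\begin{theorem}[Informal]\label{thm:noise}
The expected myopic cost on \cube{} is bounded by a constant that depends on neither $n$ nor $\sigma$. For large $n$, with high probability, the policy acquires the context after one, two or three probes. The transitions occur at $\sigma^2\sim1/(8\ln n)$, and any fixed $\sigma>0$ gives one probe.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The scale of the transitions is the classical threshold for detecting one shifted mean among $n$ Gaussians \cite{ingster}. The limiting values are exact, but we have not optimized the uniform constant.

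\subsection{General Context Datasets}

One might hope to recover a growing gap by changing the prototypes or the noise model. The next result, proved in Appendix~\ref{app:general}, rules out a wide class of such changes.

\begin{theorem}[Informal]\label{thm:general}
For any fixed laws with $P_{y,i}\ll Q_i$, the myopic cost is bounded in probability as $n\to\infty$. For Gaussian laws with arbitrary means and positive variances, at most one probe precedes the context, with probability tending to one.
\end{theorem}

The hypothesis cannot simply be dropped. Let $m=1$, let the active block display the label, and let all other blocks display a blank symbol. Then the context always has zero CMI, and the expected myopic cost is $(n+1)/2$.

\subsection{CUBE-NM$_r$: A Dataset with a Sharp Lookahead Threshold}

Define \cube{}$_r$ by replacing the context feature with $r$ \emph{shares}. These are uniform on $\mathbb Z_n$ and independent of each other and of the label, and $J$ is their sum modulo $n$. The dataset has $d=10n+r$ features, and $r=1$ gives \cube{}.

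\begin{theorem}[Informal]\label{thm:shares}
Fix $\sigma>0$ and let $n$ be large. The optimal cost on \cube{}$_r$ is $r+10$, and with high probability
\[
T(\pi_h)=\begin{cases}d&\text{if }h<r,\\ r+11&\text{if }h=r,\\ r+10&\text{if }h>r.\end{cases}
\]
If $h<r$, the accuracy after $d-1$ acquisitions is still $1/8+O(n^{-1/2})$.
\end{theorem}

The proof is in Appendix~\ref{app:shares}. The cost claimed in \cite{afabench} is about $0.16\,d$, for depth one and no noise. Here the cost is $d$, the largest possible, for any prescribed depth and any positive noise level. For $\sigma=0$ and $r\ge2$, we also show that the myopic cost is exactly $13(2n+1)/16$. The original formula is therefore correct for the modified dataset.

\section{Conclusion}

We have determined the cost of myopic acquisition on \cube{}. Two lessons for benchmark design follow. (i) A feature that is initially independent of the label need not be ignored by a myopic policy. On noiseless \cube{}, the gap is widest with seven contexts, and adding more narrows it. (ii) Splitting the context into $r$ shares separates planning depth $r-1$ from depth $r$, even with noise. How closely learned CMI estimators follow the exact policy, when the gains to be compared are of order $1/n$ or smaller, remains open.

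\appendix

\section{Proofs of Lemmas \ref{lem:scores} and \ref{lem:null}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
CMI is the expected KL divergence of the updated label posterior from $p$. The context equals $b$ with probability $|L_b|/N$, and the posterior is then $L_b/|L_b|$. Put $R'=R+\Delta$. The outcome of the probe has density $|R'|/N$ with respect to $Q_i$, and the posterior is then $p'=R'/|R'|$. This gives both formulas.

Since $|R'|\ln(|R'|/N)\ge|R'|-N$ and $\ln t\le t-1$,
\[
D(R'\|p)\le\sum_y\Big(R'_y\ln\frac{R'_y}{R_y}-\Delta_y\Big)\le\sum_y\frac{\Delta_y^2}{R_y}.
\]
For the other bound, use
\[
\mathrm{KL}(p'\|p)\le\sum_y\frac{(p'_y-p_y)^2}{p_y}\le\frac{\|p'-p\|_1}{\min_yp_y}
\]
and $|R'|\,\|p'-p\|_1=\|\Delta-(\sum_y\Delta_y)p\|_1\le2\|\Delta\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Draw all block features from the laws $Q_i$ and use them for the null run. Draw $(\by,J)$ independently, and resample block $J$ for the real run. With common tie-breaking, the runs agree until block $J$ is probed. The first $k$ probes of the null run are independent of $J$, so they meet that block with probability at most $k/n$.
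\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{theorem}[Noiseless cost]\label{thm:exact-formal}
On \cube{} with $\sigma=0$,
\[
\E\,T(\cmi)=\begin{cases}
13(2n+1)/16&n\le4,\\[2pt]
\frac{701}{80},\ \frac{935}{96},\ \frac{1163}{112},\ \frac{207}{32}&n=5,6,7,8,\\[2pt]
\frac{103}{16}-\frac{21}{4n}&n\ge9.
\end{cases}
\]
The optimal expected cost is $9/4+\one\{n\ge2\}$.
\end{theorem}

\begin{proof}
\textbf{Notation.} The posterior is uniform on the surviving pairs $(y,b)$. Let $R_y$ count the survivors with label $y$, and let $N=\sum_yR_y$. Put $\phi(t)=t\ln t$, so that $N H(\by\mid x_S)=\phi(N)-\sum_y\phi(R_y)$. The function
\[
\delta(t)=\phi(t)-\phi(t-1)=1+\int_0^1\ln(t-v)\,dv
\]
is increasing for $t\ge1$.

A probe \emph{misses} if it returns $1/2$, and \emph{hits} otherwise. The \emph{hit set} $E$ of a probe $(b,i)$ consists of the labels of $A_i$ that survive in block $b$. Its \emph{shape} lists the nonzero sizes of $E^\pm=E\cap A_i^\pm$. Put $\zeta=\phi(|E^-|)+\phi(|E^+|)$. For the shapes $(1)$, $(1,1)$, $(2)$, $(2,1)$, $(3)$, this equals $0$, $0$, $\ln4$, $\ln4$, $\ln27$. By the entropy formula, $N$ times the CMI of the probe is
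\begin{equation}\label{eq:probe}
G=\sum_{l=0}^{|E|-1}\delta(N-l)-\sum_{y\in E}\delta(R_y)-\zeta .
\end{equation}

\textbf{Step 1: label sets, and the cost with a known context.}
We use the following types of label sets, each with a designated shape.
\begin{center}\small
\begin{tabular}{clcc}
\toprule
Type&Label sets&Shape&Next type\\
\midrule
8&$\{1,\dots,8\}$&$(2,1)$&5A or 5B\\
5A&$\{1,5,6,7,8\}$, $\{1,2,3,4,8\}$&$(2,1)$&2\\
5B&$\{1,2,6,7,8\}$, $\{1,2,3,7,8\}$&$(1,1)$&3\\
3&$\{6,7,8\}$, $\{3,7,8\}$, $\{1,7,8\}$&$(1)$&2\\
2&pairs inside a set of type 3&$(1)$&one label\\
\bottomrule
\end{tabular}
\end{center}
By Table~\ref{tab:proto}, the designated shape occurs on each set, and removing a hit set of that shape leaves a set of the next type. For type 8, coordinates $4,7$ lead to 5A and coordinates $5,6$ lead to 5B. The shape $(2,1)$ does not occur on type 5B. Only $(1)$, $(2)$ and $(3)$ occur on types 3 and 2.

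When the context is known, $\cmi$ picks the partition of the label set with the largest entropy. In the order of the table, the parts have sizes $(1,2,5)$, $(1,2,2)$, $(1,1,3)$, $(1,2)$ and $(1,1)$. The expected remaining costs are therefore
\[
g_2=1,\quad g_3=\tfrac53,\quad g_{5A}=\tfrac95,\quad g_{5B}=2,\quad g_8=\tfrac{39}{16}.
\]
This settles $n=1$. Assume $n\ge2$ in Steps 2--4.

\textbf{Step 2: the best probe.}
A \emph{stage} starts when the survivors are $Y\times[n]$, for a set $Y$ in the table. We claim that its first probe has the designated shape, with some hit set $A$. We also claim that after $k<n$ misses with hit set $A$, the best probes have that same hit set and shape, in one of the other $n-k$ blocks.

Let $M=|Y|$, $a=|A|$, $s=M-a$ and $\nu=n-k$. Then $R_y=\nu$ on $A$ and $R_y=n$ on $Y\setminus A$. The start of the stage is the case $k=0$. For integers $\nu\ge1$ and $n\ge2$,
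\begin{align}
\delta(5\nu-2)-\delta(\nu)&>\ln4,\label{eq:d1}\\
\delta(5n-2)-\delta(n)&\le\ln8,\label{eq:d2}\\
\delta(3n-1)-\delta(n)&<\ln4.\label{eq:d3}
\end{align}
These follow by comparing integrands, except for \eqref{eq:d1} at $\nu=1$, where the left side is $\ln(27/4)$. Put $u_l=\delta(N-l)-\delta(\nu)$. By \eqref{eq:probe}, $G\le\sum_{l<|E|}u_l-\zeta$, with equality exactly when $k=0$ or $E\subseteq A$.

\emph{Types 8 and 5A.} Here $N\ge5\nu$, so $u_0>u_1>u_2>\ln4$ by \eqref{eq:d1}. The bound is strictly largest for the shape $(2,1)$.

\emph{Type 5B.} The designated probe scores $u_0+u_1$, which beats the shapes $(1)$ and $(2)$. A hit set of shape $(3)$ contains a label with $R_y=n$. By \eqref{eq:d2}, it scores at most $u_0+u_1+\ln8-\ln27$.

\emph{Types 3 and 2.} The designated probe scores $u_0>0$, and at most one label has $R_y<n$. By \eqref{eq:d3}, the shapes $(2)$ and $(3)$ score less than $u_0$ and $u_0+2\ln4-\ln27$, respectively.

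This proves both claims. A stage therefore sweeps through the blocks. It ends with a hit, with the acquisition of the context, or with $n$ misses, which start the next stage.

\textbf{Step 3: when the context is acquired.}
After $j$ misses in a stage, $NH(\by\mid x_S)$ equals
\[
F_j=\phi(Mn-aj)-s\phi(n)-a\phi(n-j).
\]
Acquiring the context leaves $j\phi(s)+(n-j)\phi(M)$ on the same scale, whereas the next probe leaves $\zeta+F_{j+1}$. Let $C_j=F_j-j\phi(s)-(n-j)\phi(M)$ be the context score. Then, after $k$ misses, the context score minus the best probe score is
\begin{equation}\label{eq:switch}
C_{k+1}-\Theta,\qquad\text{where }\Theta=\phi(M)-\phi(s)-\zeta .
\end{equation}
We have $C_j=n\psi(j/n)$, with
\[
\psi(t)=\phi(M-at)-a\phi(1-t)-t\phi(s)-(1-t)\phi(M).
\]
Here $\psi(0)=0$, $\psi'(0)=s\ln(M/s)$ and
\[
\psi''(t)=-\frac{as}{(M-at)(1-t)}<0 .
\]
Hence, for $j\ge1$, $C_j$ increases with $n$ and $C_j<j\psi'(0)$. Solving $\psi'=0$ gives
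\[
\max\psi=s\ln\frac{\rho}{\rho-a},\qquad\rho=(M^M/s^s)^{1/a}.
\]
The values we need, rounded to three decimals, are below. The argument of $C_j$ is $n$.
\begin{center}\small
\begin{tabular}{ccccl}
\toprule
Type&$\Theta$&$\psi'(0)$&$\max\psi$&Values of $C_j(n)$\\
\midrule
8&7.202&2.350&0.940&$C_4(8)=6.921$, $C_5(8)=7.491$\\
&&&&$C_4(9)=7.278$\\
5A&5.275&1.833&0.788&$C_3(7)=4.485$, $C_4(7)=5.299$\\
5B&4.751&1.532&0.617&\\
3&1.910&0.811&0.321&$C_3(7)=1.897$, $C_4(6)=1.923$\\
2&$2\ln2$&$\ln2$&0.288&$C_3(5)=1.415$\\
\bottomrule
\end{tabular}
\end{center}
The context is never chosen in a stage with $n\max\psi<\Theta$. Otherwise, \eqref{eq:switch} gives the number $k$ of misses after which it is chosen:
\begin{itemize}[leftmargin=1.2em]
\item Type 8: never for $n\le7$, $k=4$ for $n=8$, and $k=3$ for $n\ge9$. So later stages occur only for $n\le7$.
\item Type 5A: never for $n\le6$, and $k=3$ for $n=7$.
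\item Type 5B: never for $n\le7$.
\item Type 3: never for $n\le5$, and $k=3$ for $n=6,7$.
\item Type 2: never for $n\le4$, and $k=2$ for $n=5,6,7$.
\end{itemize}

\textbf{Step 4: expected cost.}
A hit reveals the active block. If two labels then remain, one more probe separates them. Let $e=2$ for the shape $(2,1)$, and $e=0$ otherwise. Let $W$ be the expected cost from the start of a stage. Primes refer to the next type. They denote the average of 5A and 5B after type 8, and zero when one label remains. If the context is never chosen in the stage, then
\begin{equation}\label{eq:sweep}
W=\frac{a(n+1)/2+e+s(n+W')}{M}.
\end{equation}
If it is chosen after $k$ misses, we condition on whether the active block is among the first $k$ blocks of the sweep:
\begin{equation}\label{eq:cut}
W=\frac kn\cdot\frac{a\frac{k+1}2+e+s(k+1+g')}{M}+\frac{n-k}{n}(k+1+g).
\end{equation}
Using \eqref{eq:sweep} in every stage gives $W_2=\frac{3n+1}4$, $W_3=\frac{4n+1}3$, $W_{5A}=n+\frac45$, $W_{5B}=\frac{8n+2}5$ and $W_8=\frac{13(2n+1)}{16}$. This covers $n\le4$. For $n=5,6,7$, Step 3 gives
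\begin{center}\small
\begin{tabular}{cccccc}
\toprule
$n$&$W_2$&$W_3$&$W_{5A}$&$W_{5B}$&$W_8$\\
\midrule
5&33/10&98/15&138/25&203/25&701/80\\
6&41/12&29/6&94/15&79/10&935/96\\
7&7/2&104/21&34/7&307/35&1163/112\\
\bottomrule
\end{tabular}
\end{center}
For $n\ge8$, apply \eqref{eq:cut} with $g=39/16$ and $g'=19/10$. The result is $207/32$ for $n=8$, and $103/16-21/(4n)$ for $n\ge9$.

\textbf{Step 5: the optimal policy.}
The value is the one stated in \cite{afabench}; we include a proof for completeness. It suffices to consider deterministic policies.

Suppose the context is known. Probe coordinate 7, after a miss coordinate 2, and after another miss coordinate 5. Separate the pair $\{6,7\}$ with coordinate 6. This tree has depth three and total cost $18$ over the eight labels. Conversely, two or three labels need total cost at least $2$ or $3$, and $M\ge4$ labels need at least $2M-2$. The first probe has parts of sizes $(1,2,5)$, $(1,1,6)$, $(3,5)$, $(2,6)$ or $(1,7)$. So the total is at least $8+10=18$.

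For $n\ge2$, acquiring the context first gives cost $13/4$. For the lower bound, sum the cost over the $8n$ pairs. Probes in the active block contribute at least $18n$. Call every other acquisition \emph{extra}. It suffices to find $8n$ extras, which is immediate if the context comes first.

Otherwise the first probe is in block 1, say, and gives $8(n-1)$ extras. Follow the branch of misses. If the second action is the context or lies in block 1, it gives at least $8$ more. If it lies in block 2, say, it is extra for at least five survivors in block 1. A third action is then needed, and it is extra for at least five survivors in block 1 or block 2.
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

Put
\[
\beta=\frac{7\ln2}{5\ln(8/5)}\approx2.065,\qquad\theta=\Phi\Big(\frac1{4\sigma}-2\sigma\ln n\Big).
\]

\begin{theorem}[Gaussian noise]
The following hold on \cube{}.
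\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item $\sup_{n\ge1,\,\sigma\ge0}\E\,T(\cmi)<\infty$.
\item Let $n\to\infty$ and $\sigma=\sigma_n>0$, with $\theta\to\theta_\infty$. With probability tending to one, $\tau\le3$ and $T(\cmi)=\tau+11$. If $\beta\theta_\infty\notin\{1,2\}$, then also $\Prob(\tau=1+\lfloor\beta\theta_\infty\rfloor)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Notation.} Theorem~\ref{thm:exact-formal} covers $\sigma=0$, so let $\sigma>0$ and $\gamma=1/(2\sigma)$. Standardize outcomes as $z=(x-1/2)/\sigma$. Then $\lambda_{y,i}$ equals $\lambda_\pm=e^{\pm\gamma z-\gamma^2/2}$ on $A_i^\pm$, and $1$ elsewhere. By \eqref{eq:two},
\begin{equation}\label{eq:chi}
G_{b,i}\le(e^{\gamma^2}-1)\sum_{y\in A_i}L_b(y)^2/R_y .
\end{equation}
An unobserved feature in a block that may be active has positive CMI. Indeed, every label has positive posterior, and the conditional mean of the feature is $1/2$ exactly for the labels outside $A_i$. In particular, $\tau\ge1$, and $T=\tau+11$ whenever the first $\tau$ probes avoid the active block. Below, all constants and all lower bounds on $n$ are absolute.

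\textbf{Step 1: high noise, $\gamma\le\sqrt{\ln n}/50$.}
We show that, for large $n$,
\begin{equation}\label{eq:high}
\Prob_0(\tau>l)\le n^{-l/3}+6/n,\qquad l=1,2,3.
\end{equation}
Except with probability $6/n$, the first three outcomes satisfy $|z|\le\sqrt{2\ln n}$. Then $|\ln\lambda_\pm|\le0.03\ln n$, so all $L_b(y)$ lie in $[n^{-0.1},n^{0.1}]$. Also $R_y\ge n-3$ and $e^{\gamma^2}-1\le\gamma^2n^{0.0004}$. By \eqref{eq:chi}, every probe scores at most $\gamma^2n^{-0.79}$.

Let $(b,i)$ be the latest probe, and let $\bar L=L_b/|L_b|$. Pinsker's inequality, applied to block $b$ and to one unprobed block, gives
\[
\Gamma\ge D(L_b\|p)+D(\one\|p)\ge2n^{-0.1}\|\bar L-p_0\|_1^2 .
\]
If the context is not chosen next, then $\|\bar L-p_0\|_1\le\gamma n^{-0.345}\le1/16$. Fix $y\in A_i$ and $y'\notin A_i$ before the outcome is seen. It follows that
\[
\big|\ln\big(L_b(y)/L_b(y')\big)\big|\le16\gamma n^{-0.345}\le\gamma n^{-1/3}.
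\]
Given the earlier outcomes, this logarithm is Gaussian with standard deviation $\gamma$. So the last event has conditional probability at most $n^{-1/3}$ at each probe, which proves \eqref{eq:high}.

\textbf{Step 2: scores at low noise.}
Call an outcome \emph{quiet} if $|z|\le\gamma/4$. Call a block quiet if all outcomes seen in it are quiet. Let $Y_b$ be the set of labels outside $A_i$ for every $i$ probed in $b$. In a quiet block, $L_b=1$ on $Y_b$ and $L_b\le e^{-\gamma^2/4}$ elsewhere.

Let $\kappa(a)=a\ln(8/a)$, with $\kappa(0)=0$. Consider any sequence of states with $n\to\infty$, $\gamma\to\infty$ and $R/n\to\one$. We claim that quiet blocks satisfy
\begin{align}
D(L_b\|p)&=\kappa(|Y_b|)+o(1),\label{eq:ctx}\\
G_{b,i}&=\theta\big[\kappa(|Y_b\cap A_i^+|)+\kappa(|Y_b\cap A_i^-|)\big]+o(1).\label{eq:low}
\end{align}
The first statement follows from continuity of $D$. For the second, we compute the contribution of $z>0$ to $G_{b,i}$. The case $z<0$ is symmetric.

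For $z>0$ we have $\Delta=\lambda_+v+O(1)$, where $v$ equals $L_b$ on $A_i^+$ and zero elsewhere. Put $\omega=\min\{\gamma,n\}$. Under the tilted law $\lambda_+\,dQ_i$, the variable $\ln\lambda_+$ is $\mathcal N(\gamma^2/2,\gamma^2)$. We distinguish three ranges.
\begin{itemize}[leftmargin=1.2em]
\item If $\lambda_+\le n/\omega$, the first bound in \eqref{eq:two} is $O(1/n+\lambda_+/\omega)$. The contribution is $o(1)$.
\item If $n/\omega<\lambda_+\le n\omega$, the second bound is $O(\lambda_+)$. This range has tilted probability $O(\ln\omega/\gamma)$, so the contribution is $o(1)$.
\item If $\lambda_+>n\omega$, homogeneity and continuity give, uniformly in $z$,
\[
D(R+\Delta\|p)=\lambda_+\big(\kappa(|Y_b\cap A_i^+|)+o(1)\big).
\]
The tilted probability is $\Phi(\gamma/2-\ln(n\omega)/\gamma)=\theta+o(1)$.
\end{itemize}
This proves \eqref{eq:low}. The bracket there equals $7\ln2$ if $i\in\{4,5,6,7\}$ and $A_i\subseteq Y_b$. Otherwise it is at most $6\ln2$.

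\textbf{Step 3: proof of (a).}
Let $\gamma>\sqrt{\ln n}/50$. By Step 2, there is an $\varepsilon>0$ such that both error terms are at most $0.01$ whenever $n$ is large and $\|R/n-\one\|_\infty\le\varepsilon$. Put $k_0=80000$ and $k=10(k_0+5)+1$. Let $\mathcal E$ be the event that, during the first $k$ probes of the null run, $\|R/n-\one\|_\infty\le\varepsilon$ throughout and fewer than $k_0$ outcomes fail to be quiet.

During these probes, $R_y$ is a martingale with mean $n$, and $R_y\ge n-k$. Markov's inequality for $R_y-n+k$ and a union bound show that the first condition fails with probability $O(1/n)$. An outcome fails to be quiet with probability at most $2e^{-\gamma^2/32}\le2n^{-1/k_0}$. So $\Prob_0(\mathcal E^c)=O(1/n)$.

On $\mathcal E$, a quiet block with $1\le|Y_b|\le7$ contributes at least $\kappa(7)-0.01>0.92$ to $\Gamma$. We check that every probed quiet block satisfies this condition.
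\begin{itemize}[leftmargin=1.2em]
\item If $\theta\le0.1$, probes in quiet blocks score less than $0.5$. A block that is quiet after its first probe has $5\le|Y_b|\le7$. It is therefore not probed again before the context.
\item If $\theta>0.1$, then $\theta\ln2>0.02$. Comparison with an unprobed block shows that only coordinates $4,\dots,7$ are chosen in quiet blocks. So label $1$ remains in $Y_b$.
\end{itemize}
A probe in a new block scores at most $7\ln2+0.01<6\cdot0.92$. Hence a new block is opened only when at most five probed blocks are quiet. At most $k_0+5$ blocks are thus opened, and $\tau<k$ on $\mathcal E$.

Together with Step 1 and Lemma~\ref{lem:null}, this gives $\Prob(\tau>k)=O(1/n)$, uniformly in $\sigma$. Since $\tau\le10n$ always, $\E\tau$ is uniformly bounded. Now apply \eqref{eq:Ttau}.

\textbf{Step 4: proof of (b).}
By Lemma~\ref{lem:null}, it suffices to determine $\tau$ in the null run. Along indices with $\gamma\le\sqrt{\ln n}/50$ we have $\theta\to0$, and \eqref{eq:high} gives $\Prob_0(\tau=1)\to1$.

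Along the other indices, the first three outcomes are quiet with probability tending to one. Then $R=n\one+O(1)$, and Step 2 applies. If $\theta_\infty=0$, then after one probe $\Gamma\ge\kappa(7)-o(1)$, while every probe scores $o(1)$. So $\tau=1$.

If $\theta_\infty>0$, every chosen probe has $i\in\{4,\dots,7\}$ and $A_i\subseteq Y_b$. Since $L_b=1$ on $A_i$, it is exactly tied with coordinate $i$ of every unprobed block. By uniform tie-breaking, the probes lie in distinct blocks with probability $1-O(1/n)$. The unprobed blocks contribute $O(n\|p-p_0\|_1^2)=O(1/n)$ to $\Gamma$. Hence, after $l\le3$ probes,
\[
\Gamma=l\,\kappa(5)+o(1),\qquad\max_{b,i}G_{b,i}=\beta\theta_\infty\,\kappa(5)+o(1).
\]
The context is declined if $l<\beta\theta_\infty$ and chosen if $l>\beta\theta_\infty$. As $\beta<3$, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

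Let $q_i$ be the $Q_i$-probability that $\lambda_{y,i}(z)$ is not constant in $y$. If every $q_i$ vanishes, the features are independent of the label and $T=0$. Otherwise, let $q$ be the smallest positive $q_i$.

\begin{theorem}[General context datasets]
Fix $p_0$, $m$ and laws with $P_{y,i}\ll Q_i$, such that some $q_i$ is positive. For every $k\ge1$,
\[
\limsup_{n\to\infty}\Prob(\tau>k)\le(1-q)^k .
\]
The same bound holds for the event $T(\cmi)>k+m+1$. If all laws are nondegenerate Gaussians, then $q=1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:null} and \eqref{eq:Ttau}, it suffices to bound $\tau$ in the null run. Draw independent $z_{l,i}\sim Q_i$ for $l\le k$ and $i\le m$. For every $n>k$, let the $l$-th probe return $z_{l,i}$ if it uses coordinate $i$. Let $t$ be the first probe whose likelihood ratio is not constant in $y$.

\textbf{Step 1: before probe $t$.}
Every $L_b$ is a multiple of $w$, so $\Gamma=0$. A probe has positive score exactly when $L_b\ne0$ and $q_i>0$, and an unprobed block offers such a probe. The policy therefore makes such a probe at each step. Thus $\Prob_0(t>k)\le(1-q)^k$.

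\textbf{Step 2: after probe $t$.}
Fix the array $(z_{l,i})$. Only finitely many vectors $L_b$ can arise in $k$ probes, over all $n$ and all tie-breaking. Hence $R=nw+O(1)$ and $p\to p_0$, uniformly over these states. The block $b$ of probe $t$ has $D(L_b\|p_0)>0$, so $\Gamma$ is bounded away from zero for large $n$.

On the other hand, $\xi_i=\sum_y|\lambda_{y,i}-1|$ is $Q_i$-integrable. By \eqref{eq:two} and dominated convergence, every probe score is at most a constant times
\[
\max_i\E_{Q_i}\min\{\xi_i^2/n,\ \xi_i\}\longrightarrow0 .
\]
So, for almost every array and all large $n$, $t\le k$ implies $\tau=t$. Bounded convergence gives $\Prob_0(t\le k<\tau)\to0$, and the bound follows.

Finally, two distinct Gaussian densities agree only on a null set. In the Gaussian case every positive $q_i$ is therefore $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:shares}}\label{app:shares}

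\begin{theorem}[Lookahead threshold]
Fix $r,h\ge1$ and $\sigma>0$, and let $n\ge2$. The optimal cost on \cube{}$_r$ is $r+10$, and $r+3$ acquisitions suffice for accuracy $1-6\Phi(-1/(4\sigma))$. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item If $h<r$, then $T(\pi_h)=d$ almost surely. Every predictor based on the first $d-1$ acquisitions of $\pi_h$ has accuracy at most
\[
\frac18+\frac12\sqrt{\frac{e^{3/(4\sigma^2)}-1}{n}} .
\]
\item If $h=r$, then $\Prob(T(\pi_h)=r+11)\to1$ as $n\to\infty$.
\item If $h>r$, then $T(\pi_h)=r+10$ almost surely, for all large $n$.
\end{enumerate}
If instead $\sigma=0$ and $r\ge2$, then $\E\,T(\cmi)=13(2n+1)/16$, and the optimal expected cost is at most $r+9/4$.
\end{theorem}

\begin{proof}
We keep the notation of Appendix~\ref{app:noise}. Any $r-1$ shares are jointly independent of the label, $J$ and the blocks. So, while some share is missing, the observed shares act only as private randomness, and Lemma~\ref{lem:scores} still gives the probe scores. We also use the following consequence of the minimality of $l$ in the definition of $\pi_h$:
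\begin{itemize}[leftmargin=2em]
\item[$(*)$] If $V_h>0$, then $V_{l-1}<V_l$. Hence $\pi_h$ never selects an action with $V_l(a)\le V_{l-1}$.
\end{itemize}

\textbf{Step 1: the optimal cost.}
While a share is missing, every unobserved block feature has positive CMI. If all block features are observed, then $L_1$ and $L_2$ are almost surely not proportional, so the missing shares are jointly informative. Thus every policy must acquire all $r$ shares.

Once $J$ is known, exactly the unobserved active features are informative. The optimal cost is therefore $r+10$. By $(*)$, $\pi_h$ probes only the active block from then on.

For the accuracy claim, acquire the shares and run the depth-three tree of Appendix~\ref{app:exact}, rounding outcomes to $\{0,\frac12,1\}$. Each of the at most three features on the path of the true label is rounded wrongly with probability at most $2\Phi(-1/(4\sigma))$.

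\textbf{Step 2: depth $h<r$.}
Suppose no share has been observed. A plan of depth $l\le h$ that starts with a share is then a randomized plan with at most $l-1$ probes. By $(*)$, $\pi_h$ acquires all $10n$ block features before any share. Step 1 now gives $T=d$.

The first $d-1$ acquisitions carry only the information in the blocks. Given $\by=y$, all blocks together have density $R_y/n$ with respect to the all-inactive law. Under that law, this density is an average of $n$ independent variables with mean $1$ and variance $e^{3\gamma^2}-1$. The total variation distance between the two laws is therefore at most $\frac12\sqrt{(e^{3\gamma^2}-1)/n}$. Under the all-inactive law every predictor has accuracy $1/8$, which proves (a).

For $\sigma=0$ and $r\ge2$, a first share has zero CMI. The probes selected in Appendix~\ref{app:exact} have positive CMI, so no share is acquired. Hence \eqref{eq:sweep} applies in every stage and gives $13(2n+1)/16$. Acquiring the shares first costs $r+9/4$.

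\textbf{Step 3: completing the shares.}
Consider a state with $j$ missing shares, where $1\le j<h$. Assume that at most one probe has been made, with coordinate and outcome fixed as $n\to\infty$. We claim that $\pi_h$ acquires a share for all large $n$.

Let $v_l$ be the largest information obtainable from $l$ probes of a known active block, under the uniform prior. Every unobserved coordinate has positive CMI, so $0=v_0<v_1<\dots<v_{10}$. Put $l^*=\min\{h,j+10\}$. Since $j+10$ acquisitions exhaust the information, $V_{l^*}=V_h$. So the depth used by $\pi_h$ is at most $l^*$.

Compare with an idealized experiment in which $(\by,J)$ is uniform, probes before the last share return independent noise, and the active block is then drawn afresh. There, the best plan of depth $l^*$ gains $v_{l^*-j}$. A plan that starts with a probe gains at most $v_{l^*-j-1}$.

The real posterior of $(\by,J)$ is within $O(1/n)$ of uniform in total variation. Also, at most $h+1$ blocks are probed before the last share. As in Lemma~\ref{lem:null}, the two experiments can therefore be coupled so that the label and the transcript agree outside an event of probability $\eta=O(1/n)$, uniformly over plans.

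Conditioning on the indicator of this event lowers a conditional entropy of the label by at most the binary entropy of $\eta$. After that conditioning, the entropies in the two experiments differ by at most $\eta\ln8$. The information gains thus differ by $o(1)$. For large $n$ and every probe $a$, we get
\[
V_{l^*}(a)\le v_{l^*-j-1}+o(1)<v_{l^*-j}-o(1)\le V_h .
\]
This proves the claim. If $h>r$, the claim applies from the first step, and Step 1 gives (c).

\textbf{Step 4: depth $h=r$.}
Initially, a branch of a plan that collects all $r$ shares contains no probe. Its last share reveals nothing about the label and can be omitted. As in Step 2, $(*)$ shows that the first action is a probe.

Fix its coordinate and outcome, and let $b$ be its block. For almost every outcome, $L_b$ is not constant. Acquiring the $r$ shares then gains
\[
\Gamma/N\ge D(L_b\|p)/N=\Omega(1/n).
\]
A plan that starts with another probe leaves some share missing. By the chain rule, its gain is the sum of the expected CMIs of at most $r$ probes.

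Along such a plan, $R_y\ge n-r-1$. Every likelihood $L_{b'}(y)$ is at most $\exp(\gamma\sum|z|)$, where the sum runs over at most $r+1$ outcomes. This has a bounded second moment, because given $(\by,J)$ and the past, each new outcome is a standard Gaussian shifted by at most $\gamma$. By \eqref{eq:chi}, the gain is $O(1/n^2)$. So the second action is a share for large $n$, and Step 3 shows that the remaining shares follow.

The law of the first outcome is within $1/n$ of a standard Gaussian in total variation. By bounded convergence, this behavior has probability tending to one. The first probe lies in the active block with probability $1/n$, and otherwise $T=1+r+10$. This proves (b).
\end{proof}

\end{document}
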